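# A feasible second order bundle algorithm for maxima of convex functions: optimal oracle complexity and the accuracy required of Hessian substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Hessian information can accelerate a bundle method when the objective and the constraint are maxima of $m$ smooth convex pieces. The oracle describes one active piece at a time and does not name it. We give a deterministic algorithm with strictly feasible iterates and convex quadratically constrained subproblems. If the pieces have curvature at most $M$ and the Hessian substitutes have error at most $L$, it reaches accuracy $\varepsilon$ on a set of diameter $R$ with
$$\tilde O\Big(m+\sqrt{m\min(M,\sqrt m\,L)\,R^2/\varepsilon}\Big)$$
oracle calls, null steps included. We prove a matching lower bound. In the worst case, substitutes therefore help only when their relative error is below $m^{-1/2}$. With exact $H$-Lipschitz Hessians the algorithm needs $\tilde O(m+m^{5/7}(HR^3/\varepsilon)^{2/7})$ calls, and neither of the exponents $5/7$ and $2/7$ can be lowered.

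## 1 Introduction

We consider the optimization problem
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad F(x)\le 0,\qquad f=\max_{i\in I_f}f_i,\quad F=\max_{i\in I_F}f_i, \tag{1}$$
where $X\subset\mathbb R^n$ is a known compact convex set of diameter at most $R$. The pieces $f_i$ are smooth and convex, and there are at most $m$ of them. A bundle method cannot address the pieces individually. At a trial point it obtains the values of $f$ and $F$ and the gradient of one active piece of each. A second order bundle method also obtains a substitute for the Hessian of that piece.

Fendl and Schichl [12] developed such a method for constrained problems. It keeps its iteration points strictly feasible, admits infeasible trial points, and solves a convex quadratically constrained quadratic program (QCQP) in each iteration. They remark that the speed will depend on the quality of the substitutes, but they prove no rate. This leaves a basic question: how many oracle calls do the matrices save, and how accurate must they be to save any?

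The difficulty is that the bundle becomes outdated. Once the iteration point has moved, the stored model of every piece may be inaccurate. Refreshing all models costs $m$ calls, which suggests that (1) is $m$ times as expensive as a smooth problem. We show that it is cheaper than this.

**Bundle algorithms with second order information.** The method of [12] extends the bundle-Newton method of Lukšan and Vlček [19]. For maxima of smooth functions, fast local convergence of Hessian based bundle methods was proved by Lewis and Wylie [16] and by Gebken and Ulbrich [13]. These results are asymptotic. They do not bound the cost from an arbitrary starting point.

**Bundle algorithms for hidden smooth pieces.** The closest work is that of Zhang and Sra [25] and of Lin and Zhang [18], who prove global rates for first order bundle methods on piecewise smooth convex functions. They use the fact that two among any $m+1$ cuts belong to the same piece. As far as we know, the number of pieces multiplies the smooth rate in all bounds of this kind. With acceleration this gives $m\sqrt{MR^2/\varepsilon}$, which is also the number of gradients used by Nesterov's minimax method [22, Section 2.3]. The papers [18, 25] admit a wider class of functions than (1).

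**Other algorithms.** Doikov and Nesterov [11] study higher order methods that evaluate all pieces in each iteration. For a single smooth function, the optimal second order rate $(HR^3/\varepsilon)^{2/7}$ is due to Monteiro and Svaiter [20], with the lower bound in [3]. Inexact Hessians add the term $\sqrt{LR^2/\varepsilon}$ (cf. [1, 10]). The factors $m^{1/2}$ and $m^{3/4}$ are known from randomized methods for sums of $m$ functions [2, 17]. For sums, deterministic first order methods cannot avoid the factor $m$ [24].

In this paper we prove the following bounds for deterministic methods in high dimension. Logarithmic factors are omitted, and $Z:=HR^3/\varepsilon$.

| Information | Upper bound (Theorem 13) | Lower bound (Theorem 16) |
|---|---|---|
| gradients, curvature $\le M$ | $m+m^{1/2}\sqrt{MR^2/\varepsilon}$ | the same |
| substitutes with error $\le L$ | $m+m^{3/4}\sqrt{LR^2/\varepsilon}$ | the same |
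| exact $H$-Lipschitz Hessians | $m+m^{5/7}Z^{2/7}$ | $m+m^{7/9}Z^{2/9}+m^{4/7}Z^{2/7}$ |

The bounds in the last row do not agree for every pair $(m,Z)$. They do show that both exponents of the upper bound are best possible (Corollary 17).

The main new tool is a null step procedure that solves a proximal subproblem of condition number $m$ with $\tilde O(m)$ calls. The argument by repeated pieces would need $\tilde O(m^2)$. Our procedure penalizes proximity to the cuts on all dyadic scales, and on each scale it counts a group of similar cuts only once. A second tool is a damping formula that turns a Hessian substitute into a convex quadratic minorant.

Several other ideas are borrowed. The use of levels comes from [15], and the counting of cuts by an increasing potential from cutting plane methods such as [4, 23]. The outer iteration is an accelerated proximal point scheme [14, 20] with a trust region as in [7, 8] and with its parameter chosen as in [17]. The lower bounds adapt the chains of [3, 21] and the adversary of [24].

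The paper is organized as follows. Section 2 fixes the problem class and the oracle. Section 3 derives the method. Section 4 proves the upper and lower bounds.

We write $|\cdot|$ for the Euclidean and the spectral norm, $B(c,r)$ for a closed ball, $A[d]^2:=d^TAd$ and $t_+:=\max(t,0)$.

## 2 Optimization theory

We denote the optimal value of (1) by $f^*$. The constraint may be absent, in which case all conditions on $F$ are dropped.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $C^2$, with $|\nabla f_i|\le\Gamma$ on $X$ and $\nabla^2f_i\preceq MI$ on $\mathbb R^n$. The value $M=\infty$ is allowed. We are given $x_1\in X$ and $\Delta_1>0$ with
$$f(x_1)-f^*\le\Delta_1,\qquad F(x_1)\le-\Delta_1 .$$

For any strictly feasible $x_1$, the last inequality can be achieved by scaling $F$. All constants then refer to the scaled constraint.

**Assumption 2.** At $y\in X$ the oracle returns, for each of $f$ and $F$, the function value, the gradient $\nabla f_i(y)$ of one active piece, and a symmetric matrix $G$ with
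$$|\nabla^2f_i(z)-G|\le L+H|z-y|\qquad\text{for all }z\in\mathbb R^n. \tag{2}$$
The index $i$ is not returned.

Condition (2) holds if the Hessians are $H$-Lipschitz and $|G-\nabla^2f_i(y)|\le L$. A gradient oracle is the case $G=0$, $L=M$, $H=0$. The bounds $m,R,\Gamma,M,L,H$ are known to the algorithm. The *complexity* of the class is the least number of calls with which a deterministic method finds a feasible $x\in X$ with $f(x)-f^*\le\varepsilon$, for every instance in every dimension.

We use the following standard fact. If $h$ is $\mu$-strongly convex and $x^*$ minimizes it on a convex set $Y$, then
$$h(x)-h(x^*)\ge\tfrac\mu2|x-x^*|^2\qquad\text{for all }x\in Y. \tag{3}$$

## 3 Derivation of the method

### 3.1 Theoretical basics

For $c\in X$, $r,\mu>0$ and a target value $f^\circ$, we consider the local problem
$$h^*:=\min_{x\in Y}h(x),\qquad h(x):=P(x)+\tfrac\mu2|x-c|^2, \tag{4}$$
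where $P:=\max(f-f^\circ,F)$ and $Y:=X\cap B(c,r)$. The function $h$ is the maximum of at most $m$ pieces $h_i$. Each $h_i$ equals $f_i+\frac\mu2|\cdot-c|^2$ up to a constant, and one oracle call describes an active one.

We put $\lambda:=m\mu$. The method has two modes, each with a condition on the parameters and a rule for damping the substitute $G$:
$$\text{mode 1:}\qquad M\le\lambda,\qquad D:=0; \tag{5}$$
$$\text{mode 2:}\qquad 5L\le\sqrt m\,\mu,\quad 8Hr\le\lambda,\qquad D:=G(G+\lambda I)^{-1}G. \tag{6}$$

**Proposition 3 (Convex quadratic cuts).** *Let the oracle describe $h_i$ at $y\in Y$. In either mode $D\succeq0$, and*
$$h_i(x)\ge h_i(y)+\nabla h_i(y)^T(x-y)+\tfrac12D[x-y]^2\qquad\text{for all }x\in Y, \tag{7}$$
$$|\nabla^2h_i(z)-D|\le4\lambda\qquad\text{for all }z\in B(c,7r). \tag{8}$$

*Proof.* In mode 1 both statements are immediate. In mode 2, convexity and (2) give $G\succeq-LI\succeq-\frac\lambda5I$. Hence $D\succeq0$ and $|(G+\lambda I)^{-1}G|\le1$.

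Put $d:=x-y$ and $b:=(G+\lambda I)^{-1}Gd$, so that $|b|\le|d|\le2r$. Let $e(z):=f_i(y+z)-f_i(y)-\nabla f_i(y)^Tz$. By (2),
$$|\nabla e(b)-Gb|\le L|b|+\tfrac H2|b|^2,$$
$$e(b)-\nabla e(b)^Tb=-\int_0^1t\,\nabla^2e(tb)[b]^2\,dt\ge-\tfrac12G[b]^2-\tfrac L2|b|^2-\tfrac H3|b|^3 .$$
We insert these estimates into the convexity inequality $e(d)\ge e(b)+\nabla e(b)^T(d-b)$ and use $L|b||d|\le\frac{L^2}{2\mu}|b|^2+\frac\mu2|d|^2$. This yields
$$e(d)+\tfrac\mu2|d|^2\ge b^TGd-\tfrac12G[b]^2-\tfrac12\Big(\tfrac{L^2}\mu+L+\tfrac{10}3Hr\Big)|b|^2 .$$
By (6) the bracket is at most $\lambda$. The right-hand side is therefore at least $b^TGd-\frac12(G+\lambda I)[b]^2=\frac12D[d]^2$, which proves (7).

Finally, $G-D=\lambda(G+\lambda I)^{-1}G$ has norm at most $\lambda$. So the left-hand side of (8) is at most $\mu+L+8Hr+\lambda\le4\lambda$. ∎

The bundle consists of cuts $j=1,2,\dots$, numbered in order of creation. Cut $j$ stores its trial point $y_j\in Y$, the gradient $a_j$ of the active piece of $h$, and the damped matrix $D_j$. We set
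$$\ell_j(x):=h(y_j)+a_j^T(x-y_j),\qquad E_j(x):=\tfrac14D_j[x-y_j]^2,\qquad W_j:=D_j+4\lambda I .$$
By (7) we have $\ell_j+2E_j\le h$ on $Y$.

**Proposition 4 (Cuts from one piece).** *If the cuts $j$ and $k$ come from the same piece $h_i$, where $j=k$ is allowed, then $W_k\preceq3W_j$ and*
$$W_k^{-1}[a_j-\nabla h_i(x)]^2\le2\big(h_i(x)-\ell_j(x)\big)\qquad\text{for all }x\in Y. \tag{9}$$

*Proof.* By (8), we have $0\preceq W_k-\nabla^2h_i\preceq8\lambda I$ on $B(c,7r)$, and likewise for $W_j$. Thus $W_k\preceq W_j+8\lambda I\preceq3W_j$.

The function $e:=h_i-\ell_j$ is nonnegative on $\mathbb R^n$. Its gradient at $x$ is $g=A(x-y_j)$, where $A$ is an average of Hessians of $h_i$ on $Y$. Since $|W_k^{-1}A|\le1+8\lambda/(4\lambda)=3$, the point $z:=x-W_k^{-1}g$ lies in $B(c,7r)$. Hence $0\le e(z)\le e(x)-\frac12W_k^{-1}[g]^2$. ∎

Now let $\hat x\in Y$ be the best known point and let $\eta\in(0,U/3]$ be a tolerance, where $U:=2r(\Gamma+\mu r)$. We define the level and the *slacks* by
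$$\vartheta:=h(\hat x)-\eta,\qquad t_j(x):=\vartheta-\ell_j(x)-E_j(x).$$
The slack contains only half of the valid curvature. The other half defines the localization set
$$Y_\vartheta:=\{x\in Y:\ E_j(x)\le t_j(x)\text{ for all }j\}.$$

**Definition 5.** The *scales* are $s=\eta,2\eta,\dots,2^p\eta$, where $p:=\lceil\log_2(2U/\eta)\rceil$. The *neighbourhoods* of cut $k$ are $N_\eta(k):=\{k\}$ and
$$N_s(k):=\big\{j\ge k:\ W_k\preceq3W_j,\ \ W_k^{-1}[a_j-a_k]^2\le16s\big\}\qquad\text{for }s>\eta .$$
The *packings* on scale $s$ form the polytope
$$\Pi_s:=\Big\{\pi\ge0:\ \sum_{j\in N_s(k)}\pi_j\le1\text{ for all }k\Big\}.$$
With $\varphi(t):=(2-t)_+^2-1$, the *potential* of the bundle is
$$V:=\min_{x\in Y_\vartheta}\ \frac{4\lambda}\eta|x-\hat x|^2+\sum_s\ \max_{\pi^s\in\Pi_s}\ \sum_j\pi^s_j\,\varphi\big(t_j(x)/s\big), \tag{10}$$
where $V:=\infty$ if $Y_\vartheta$ is empty.

Each $\Pi_s$ is compact because $k\in N_s(k)$. The function $\varphi$ is convex, nonincreasing and $C^1$, and it is positive exactly for $t<1$. Since the slacks are concave, (10) is a strongly convex problem. Taking $\pi^s=0$ shows that $V\ge0$.

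**Remark 6.** By linear programming duality, (10) is the following convex QCQP over $X$. Minimize $\frac{4\lambda}\eta|x-\hat x|^2+\sum_{s,k}\alpha_k^s$ subject to $x\in Y_\vartheta$, $\alpha,\beta\ge0$ and
$$2-t_j(x)/s\le\beta_j^s,\qquad(\beta^s_j)^2-1\le\sum_{k:\,j\in N_s(k)}\alpha_k^s\qquad\text{for all }j,s.$$

### 3.2 Presentation of the algorithm

The algorithm keeps a strictly feasible iteration point $x$ and a bound $\Delta$ on its error. In each stage it either finds a much better strictly feasible point or concludes that $\Delta$ was too large. For modes 1 and 2, respectively, we define
$$K(\Delta):=\Big(\frac{MR^2}{m\Delta}\Big)^{1/2},\qquad K(\Delta):=\Big(\frac{5LR^2}{\sqrt m\,\Delta}\Big)^{1/2}+\Big(\frac{8HR^3}{m\Delta}\Big)^{2/7}. \tag{11}$$

**Algorithm 7.**

0. *Initialization:* Choose the mode with the smaller $K(\varepsilon)$. Set $x=x_1$ and $\Delta=\Delta_1$.
1. *Termination criterion:* If $\Delta\le\varepsilon$, return $x$.
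2. *Parameters of the stage:* Set $f^\circ=f(x)-\Delta/2$, $w_0=z_0=x$ and
$$\tau=\frac1{1+K(\Delta)},\qquad\mu=\frac\Delta{\tau^2R^2},\qquad r=\tau^{3/2}R,\qquad\delta=\frac{\tau^2\Delta}{5000}.$$
3. *Proximal steps:* For $k=0,\dots,\lfloor16/\tau\rfloor$:
   - Set $c=(1-\tau)w_k+\tau z_k$.
   - Use Algorithm 8 to find $y\in Y$ with $h(y)\le h^*+\delta$.
   - Let $z_{k+1}$ be the projection of $z_k+(y-c)/\tau$ onto $X$.
   - Let $w_{k+1}$ be whichever of $w_k$ and $y$ has the smaller value of $P$.
   - If $P(w_{k+1})<0$, set $x=w_{k+1}$ (serious step) and go to 4.
4. *Update:* Replace $\Delta$ by $3\Delta/4$ and go to 1.

By (11), the parameters of step 2 satisfy (5) or (6), according to the mode. Moreover, $\mu r^2=\tau\Delta$.

### 3.3 Presentation of the null step procedure

**Algorithm 8.**

0. *Initialization:* Set $\hat x=c$ and $\eta=U/3$, and evaluate $h(c)$.
1. *New phase:* If $3\eta\le\delta$, return $\hat x$. Otherwise empty the bundle and set $\vartheta=h(\hat x)-\eta$.
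2. *Trial point:* Solve (10). If $V>3m(p+8)$, go to 4. Otherwise call the oracle at the minimizer $x$.
3. *Decision:* If $h(x)\le\vartheta$, set $\hat x=x$ and go to 4. Otherwise add the cut at $x$ to the bundle (null step) and go to 2.
4. *Update:* Replace $\eta$ by $2\eta/3$ and go to 1.

## 4 Convergence

### 4.1 Convergence of the null step procedure

We show that the potential is $O(mp)$ whenever the level is attainable with margin $\eta$, and that every null step raises it by an absolute constant.

**Lemma 9 (Bounded potential).** *If $2\eta\le h(\hat x)-h^*\le3\eta$, then $V\le3m(p+8)$ for every bundle.*

*Proof.* We evaluate (10) at the minimizer $x^*$ of (4). Since $\ell_j(x^*)+2E_j(x^*)\le h^*\le\vartheta-\eta$, we have
$$t_j(x^*)\ge\eta+E_j(x^*). \tag{12}$$
Thus $x^*\in Y_\vartheta$, and the scale $\eta$ contributes nothing. By (3), $|x^*-\hat x|^2\le6\eta/\mu$, so the first term of (10) is at most $24m$.

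Let $s>\eta$. Only cuts with $t_j(x^*)<s$ contribute positively, and $\varphi\le3$ for them. Fix a piece $h_i$, and let $k$ be the earliest such cut that comes from $h_i$, if there is one. For every such cut $j$ from $h_i$, including $k$, (9) and (12) give
$$W_k^{-1}[a_j-\nabla h_i(x^*)]^2\le2\big(\vartheta-\ell_j(x^*)\big)=2\big(t_j(x^*)+E_j(x^*)\big)\le4s .$$
By the triangle inequality and Proposition 4, all these cuts lie in $N_s(k)$. Their total weight in any packing is therefore at most $1$. Hence each of the $p$ scales $s>\eta$ contributes at most $3m$. ∎

**Lemma 10 (Gain of a null step).** *Each null step increases $V$ by more than $\sigma^2$, where $\sigma:=1/140$.*

*Proof.* Let $\mathcal L(x,\pi)$ be the expression in (10) for fixed packings $\pi=(\pi^s)_s$. It is convex and differentiable in $x$ and affine in $\pi$. By the minimax theorem it has a saddle point $(x,\pi)$, where $x$ is the trial point and $\mathcal L(x,\pi)=V$. Setting a weight to zero preserves a packing, so
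$$\pi_j^s>0\quad\Longrightarrow\quad t_j(x)\le s. \tag{13}$$
Let $\nu$ be the new cut and $V'$ the new potential. Suppose that $V'\le V+\sigma^2$. Let $x'$ be the new minimizer and put $d:=x'-x$.

*Step 1: the minimizer moves little.* For $t\le1$ and all $t'$ we have $\varphi'(t)\le-2$ and
$$\varphi(t')-\varphi(t)-\varphi'(t)(t'-t)\ge\min\big(1,(t'-t)^2\big).$$
Furthermore, $t_j(x')-t_j(x)=\nabla t_j(x)^Td-\frac14D_j[d]^2$. Since $x'$ belongs to the old set $Y_\vartheta$, we also have $\nabla_x\mathcal L(x,\pi)^Td\ge0$. Together with (13), these facts give
$$\mathcal L(x',\pi)-V\ge\frac{4\lambda}\eta|d|^2+\sum_s\sum_j\pi_j^s\bigg[\min\Big(1,\frac{(t_j(x')-t_j(x))^2}{s^2}\Big)+\frac{D_j[d]^2}{2s}\bigg]. \tag{14}$$
The packings $\pi^s$, extended by $\pi_\nu^s=0$, are packings of the new bundle, because $N_s(\nu)=\{\nu\}$. Hence $\mathcal L(x',\pi)\le V'$, and the right-hand side of (14) is at most $\sigma^2$.

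*Step 2: choice of a scale.* Call a scale $s$ *blocked* if there is an old cut $k$ with $\nu\in N_s(k)$ and $\sum_{j\in N_s(k)}\pi_j^s>\frac12$. The scale $\eta$ is not blocked. Let $s$ be the largest scale that is not blocked. On this scale we may raise $\pi_\nu^s$ to $\frac12$, so that
$$V'\ge\mathcal L(x',\pi)+\tfrac12\varphi\big(t_\nu(x')/s\big)\ge V+\tfrac12\varphi\big(t_\nu(x')/s\big).$$
Since $\varphi(\frac12)=\frac54$, we obtain a contradiction if $t_\nu(x')\le s/2$. In a null step $h(x)>\vartheta$, and therefore $t_\nu(x')\le-a_\nu^Td$. It remains to prove that $-a_\nu^Td\le s/2$.

*Step 3: the slack of the new cut.* If $s=2^p\eta$, then $-a_\nu^Td\le U\le s/2$. Otherwise $s':=2s$ is blocked by some cut $k$. By (14) there is an old cut $j\in N_{s'}(k)$ with $\pi_j^{s'}>0$ whose square bracket is at most $2\sigma^2$. Thus
$$|t_j(x')-t_j(x)|\le\sqrt2\,\sigma s',\qquad D_j[d]^2\le4\sigma^2s' .$$
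By (14) we also have $4\lambda|d|^2\le\sigma^2\eta$, and hence $W_k[d]^2\le3W_j[d]^2\le15\sigma^2s'$. Both $j$ and $\nu$ lie in $N_{s'}(k)$, so $W_k^{-1}[a_\nu-a_j]^2\le64s'$. It follows that
$$|(a_\nu-a_j)^Td|\le8\sqrt{15}\,\sigma s'\le31\sigma s'.$$
From $x\in Y_\vartheta$ and (13) we get $D_j[x-y_j]^2=4E_j(x)\le4s'$. The Cauchy–Schwarz inequality then gives
$$-a_j^Td=t_j(x')-t_j(x)+\tfrac12d^TD_j(x-y_j)+\tfrac14D_j[d]^2\le(\sqrt2+2+\sigma)\sigma s'\le4\sigma s'.$$
Altogether $-a_\nu^Td\le35\sigma s'=s/2$. ∎

**Proposition 11.** *Algorithm 8 returns $\hat x\in Y$ with $h(\hat x)\le h^*+\delta$ after $O\big(m\log^2(2+U/\delta)\big)$ oracle calls.*

*Proof.* We claim that $h(\hat x)-h^*\le3\eta$ whenever step 1 is entered. Initially $h(c)-h^*\le\Gamma r\le U$. If a phase ends in step 3, the error has dropped by at least $\eta$. If it ends in step 2, the error is less than $2\eta$ by Lemma 9. In both cases the claim holds after step 4.

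There are $O(\log(2+U/\delta))$ phases, and $p=O(\log(2+U/\delta))$ in each of them. Since $V\ge0$, Lemma 10 bounds the number of calls in a phase by $1+3m(p+8)/\sigma^2$. ∎

### 4.2 Global convergence

**Lemma 12 (One stage).** *If a stage of Algorithm 7 starts with a strictly feasible $x$ and $f(x)-f^*>3\Delta/4$, then it ends with a serious step.*

*Proof.* Let $\bar x$ solve (1), and put $x^\circ:=(1-t)\bar x+tx_1$ with $t:=\Delta/(8\Delta_1)$. Convexity and Assumption 1 give $f(x^\circ)\le f^*+\Delta/8$ and $F(x^\circ)\le-\Delta/8$. Hence $P(x^\circ)\le-\Delta/8$. We define
$$\Phi_k:=P(w_k)+\frac{\mu\tau^2}2|z_k-x^\circ|^2 .$$
Then $\Phi_0\le\Delta/2+\Delta/2=\Delta$. We show that $P(w_k)\ge0$ implies $\Phi_{k+1}\le\Phi_k-\tau\Delta/16$. Without a serious step, both $\Phi_k$ and $P(w_k)$ would then be negative at $k=\lfloor16/\tau\rfloor+1$, which is a contradiction.

Let $P(w_k)\ge0$ and $v:=(1-\tau)w_k+\tau x^\circ\in X$. Convexity of $P$ and nonexpansiveness of the projection give
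$$P(v)\le P(w_k)-\tfrac{\tau\Delta}8,\qquad c-v=\tau(z_k-x^\circ),\qquad\tau|z_{k+1}-x^\circ|\le|y-v|. \tag{15}$$

Let $y^*$ be the exact solution of (4). The point $c\in X$ satisfies the ball constraint strictly, so this constraint has a Lagrange multiplier. Thus there is $\theta\in(0,1]$ such that $y^*$ minimizes $\theta P+\frac\mu2|\cdot-c|^2$ on $X$, and either $\theta=1$ or $|y^*-c|=r$. By (3) and (15),
$$\tfrac\mu2|c-v|^2-\tfrac\mu2|y^*-v|^2\ge\theta\big(P(y^*)-P(w_k)\big)+\theta\tfrac{\tau\Delta}8+\tfrac\mu2|y^*-c|^2 .$$
Since $\mu r^2=\tau\Delta$, the last two terms add up to at least $\tau\Delta/8$ in either case. Consequently,
$$\min\big(P(w_k),P(y^*)\big)+\tfrac\mu2|y^*-v|^2\le\Phi_k-\tfrac{\tau\Delta}8 . \tag{16}$$

It remains to replace $y^*$ by $y$. By (3), $e:=|y-y^*|\le\sqrt{2\delta/\mu}$. We have
$$P(y)\le P(y^*)+\delta+\mu re,\qquad\tfrac\mu2|y-v|^2\le\tfrac\mu2|y^*-v|^2+\mu(r+\tau R)e .$$
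As $r\le\tau R$, the left-hand side of (16) grows by at most
$$\delta+3\mu\tau Re\le\delta+3\sqrt{2\delta\Delta}\le\tau\Delta/16.$$
The last part of (15) now yields the claimed decrease. ∎

**Theorem 13.** *Let Assumptions 1 and 2 hold. All iteration points of Algorithm 7 are strictly feasible, and $f$ decreases at every serious step. The algorithm returns $x$ with $f(x)-f^*\le\varepsilon$ after at most*
$$C\Lambda^2\bigg(m\Lambda+\min\bigg\{m^{1/2}\sqrt{\frac{MR^2}\varepsilon},\ \ m^{3/4}\sqrt{\frac{LR^2}\varepsilon}+m^{5/7}\Big(\frac{HR^3}\varepsilon\Big)^{2/7}\bigg\}\bigg)$$
*oracle calls. Here $C$ is an absolute constant and $\Lambda:=\log\big(2+K(\varepsilon)+(\Delta_1+\Gamma R)/\varepsilon\big)$.*

*Proof.* A point with $P<0$ is strictly feasible and lowers $f$ by more than $\Delta/2$. If a stage has no serious step, then $f(x)-f^*\le3\Delta/4$ by Lemma 12. So $f(x)-f^*\le\Delta$ holds whenever step 1 is entered.

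In every stage $\Delta>\varepsilon$ and $U/\delta\le10^4(1+\Gamma R/\Delta)/\tau$. By Proposition 11, each proximal step costs $O(m\Lambda^2)$ calls. There are $O(\Lambda)$ stages, each with $O(1+K(\Delta))$ proximal steps. Since $\Delta$ decreases geometrically, the values $K(\Delta)$ sum to $O(K(\varepsilon))$. Inserting (11) gives the bound. ∎

### 4.3 Lower bounds

Our hard instances have no constraint $F$, and $X=B(0,R/2)$, $x_1=0$, $\Delta_1=\Gamma R$. They remain hard if the oracle names the active piece.

Let $m\ge3$, $q:=\lfloor(m-1)/2\rfloor\ge m/4$ and $T\ge1$. We split $x=(u,y_1,\dots,y_{2q})$ into blocks of dimension $(q+1)T$. A *frame* consists of

- orthonormal vectors $\xi_1,\dots,\xi_T$ in the block $u$,
- orthonormal vectors $\zeta_{i,1},\dots,\zeta_{i,T}$ in each block $y_i$,
- sets $S_1,\dots,S_T\subset\{1,\dots,2q\}$ with $q$ elements each.

With $a:=R/(4\sqrt T)$ we write
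$$u_t:=\xi_t^Tu,\qquad y_{i,t}:=\zeta_{i,t}^Ty_i,\qquad v_{i,t}:=y_{i,t}-\frac{u_t}{\sqrt q},\qquad\bar y_t:=\frac1{\sqrt q}\sum_{i\in S_t}y_{i,t},\qquad\bar y_0:=a .$$
Let $u^\perp$ and $y_i^\perp$ be the components orthogonal to the frame. The $2q+1\le m$ pieces are
$$f_0:=\sum_{t=1}^T\omega_0(\bar y_{t-1}-u_t),\qquad f_i:=\alpha|y_i^\perp|^2+\alpha'|u^\perp|^2+\sum_{t=1}^T\omega(u_t,v_{i,t})\quad(1\le i\le 2q), \tag{17}$$
with $\alpha,\alpha'\ge0$ and convex $C^2$ functions $\omega_0,\omega$. Let $x^\circ$ be the point in the span of the frame with all $u_t=a$ and all $y_{i,t}=a/\sqrt q$. Then $|x^\circ|^2=3Ta^2$, so $x^\circ\in X$. At $x^\circ$ all $v_{i,t}$ and all $\bar y_{t-1}-u_t$ vanish.

**Lemma 14 (Resisting oracle).** *Let $e\in\{1,2\}$. Suppose that $\omega_0$ and*
$$\tilde\omega(u,y):=\omega(u,y-u/\sqrt q)-\alpha y^2-\alpha'u^2$$
*vanish at the origin together with their derivatives up to order $e$. Consider a deterministic method that makes fewer than $qT$ calls and receives the smallest active index and the derivatives of that piece up to order $e$. Then there is a frame for which its output satisfies*
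$$\sum_t|\bar y_{t-1}-u_t|\ge\frac a2\qquad\text{or}\qquad\max_i\sum_t|v_{i,t}|\ge\frac a{4\sqrt q}. \tag{18}$$

*Proof.* We count the output as a query and, adding queries if necessary, divide the run into $T$ rounds of $q$ queries. The frame is fixed gradually. Each vector, when it is fixed, is chosen orthogonal to the earlier vectors of its block and to all queries made so far. The block dimension permits this.

At the start of round $t$ we fix $\xi_t$. For a query in this round we evaluate the pieces with all coordinates along unfixed vectors equal to zero, and with $\bar y_s=0$ for $s\ge t$. If the smallest active index is some $i\ge1$, we fix $\zeta_{i,t}$ unless it is fixed already. At the end of the round at least $q$ of the vectors $\zeta_{i,t}$ are unfixed. We choose $S_t$ among their indices and then fix all of them. In the final frame, every quantity that was treated as zero is indeed zero.

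For $i\ge1$ we have $f_i=\alpha|y_i|^2+\alpha'|u|^2+\sum_s\tilde\omega(u_s,y_{i,s})$. At a query of round $t$, the summands with $s>t$ vanish to order $e$, both here and in $f_0$. The other summands of the returned piece involve only fixed data. Hence every answer is well defined and agrees with the final instance.

The output has $\bar y_T=0$. Therefore
$$a=\sum_t(\bar y_{t-1}-u_t)+\sum_t(u_t-\bar y_t),\qquad u_t-\bar y_t=-\frac1{\sqrt q}\sum_{i\in S_t}v_{i,t}.$$
The second sum is at most $2\sqrt q\max_i\sum_t|v_{i,t}|$, which gives (18). ∎

A quadratic link $\omega=v^2$ is stiff, but its mixed second derivative reveals the frame. For exact Hessians we need a link that is equally stiff, has no mixed derivative at the origin, and is still convex.

**Lemma 15 (Hidden link).** *There are absolute constants $q_0$ and $C_0\ge4$ with the following property. For each $q\ge q_0$ there is a smooth convex function $\omega:\mathbb R^2\to\mathbb R$, whose second and third derivatives are bounded by an absolute constant, such that*
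$$\omega(u,v)\ge\tfrac12v^2,\qquad\omega(u,0)\le\frac{4C_0|u|}q,\qquad\omega\Big(u,y-\frac u{\sqrt q}\Big)=y^2+\frac{C_0-1}q\,u^2+O\big(|(u,y)|^3\big).$$

*Proof.* We fix three smooth even functions on $\mathbb R$:

- a convex $N$ that is constant near $0$ and equals $|t|$ for $|t|\ge1$;
- a convex $\kappa$ that equals $u^2$ on $[-1,1]$, is affine on $[2,\infty)$, and has $|\kappa'|\le4$;
- a cutoff $\chi$ with values in $[0,1]$ and support in $[-1,1]$ that equals $1$ near $0$.

We define
$$\Theta(u,v):=\tfrac34v^2+N\Big(\sqrt{(u+2)^2+v^2}\Big)-(u+2),\qquad\gamma(u,v):=2uv\,\chi(u)\chi(v),$$
$$\omega:=\Theta+q^{-1/2}\gamma+C_0\,\kappa(u)/q .$$
The derivative bounds and the bound on $\omega(u,0)$ follow directly from these formulas. Since $N(t)\ge|t|$, we have $\Theta\ge\frac34v^2$. Also $q^{-1/2}|\gamma|\le\frac14v^2+4\kappa(u)/q$, and so $\omega\ge\frac12v^2$. The quadratic Taylor polynomial of $\omega$ at the origin is $v^2+2uv/\sqrt q+C_0u^2/q$, which gives the stated expansion.

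The functions $\Theta$ and $\kappa$ are convex, so the Hessian of $\omega$ only needs to be checked on the square $|u|,|v|\le1$. There $\varrho:=\sqrt{(u+2)^2+v^2}\in[1,\sqrt{10}]$. With absolute constants $c_1,c_2>0$ and $d=(d_1,d_2)$,
$$\nabla^2\Theta[d]^2=\tfrac32d_2^2+\varrho^{-3}\big(vd_1-(u+2)d_2\big)^2\ge c_1(v^2d_1^2+d_2^2),$$
$$|\nabla^2\gamma[d]^2|\le c_2\big(|v|d_1^2+|d_1d_2|+d_2^2\big).$$
For $q\ge q_0:=(2c_2/c_1)^2$, Young's inequality gives
$$q^{-1/2}|\nabla^2\gamma[d]^2|\le c_1(v^2d_1^2+d_2^2)+\frac{c_2^2}{c_1q}\,d_1^2 .$$
Since $\kappa''=2$ on the square, $\omega$ is convex for $C_0:=\max(4,c_2^2/c_1)$. ∎

**Theorem 16.** *There is an absolute constant $c>0$ such that the following holds for $m\ge3$. Put $M_*:=\min(M,\sqrt m\,L)$ and $Z:=HR^3/\varepsilon$.*

1. *If $\Gamma\ge M_*R+3\sqrt m\,\varepsilon/R$, then for every $H\ge0$ the complexity is at least $c\big(m+\sqrt{mM_*R^2/\varepsilon}\big)$.*
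2. *If $M=\infty$ and $\Gamma\ge HR^2+3\sqrt m\,\varepsilon/R$, then for every $L\ge0$ the complexity is at least $c\big(m+m^{7/9}Z^{2/9}+m^{4/7}Z^{2/7}\big)$.*

*Proof.* The term $m$ is classical [21]. Take $f(x)=\Gamma\max_{i\le m}\xi_i^Tx$ with orthonormal $\xi_i$. Fix each $\xi_i$ when it is first returned, orthogonal to all queries so far. After fewer than $m$ calls one vector is still free and can be chosen orthogonal to the output as well. The output then has $f\ge0$, whereas $f^*=-\Gamma R/(2\sqrt m)<-\varepsilon$.

For each other term we bound the error of a method with fewer than $qT$ calls, and then take the largest $T$ for which this bound exceeds $\varepsilon$. If there is no such $T\ge1$, the term is $O(m)$ and is already covered.

*(a) Quadratic links.* Let $\omega_0(t)=t^2/q$, $\omega=v^2$, $\alpha=1$ and $\alpha'=0$. Then $f(x^\circ)=0$, and Lemma 14 applies with $e=1$. By (18) and the Cauchy–Schwarz inequality, the error is at least
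$$\frac{a^2}{16qT}=\frac{R^2}{256qT^2}.$$

For $i\ge1$ we have $f_i=|y_i-q^{-1/2}A_iu|^2$, where $A_i:=\sum_t\zeta_{i,t}\xi_t^T$ has norm $1$. Its Hessian has norm at most $4$. It differs by at most $4/\sqrt q$ from twice the projector onto the block $y_i$, and the oracle returns the latter matrix. The Hessian of $f_0$ has norm at most $4/q$, and the oracle returns $0$ for it. These substitutes depend only on the index, so they reveal nothing further about the frame.

We multiply the instance by $\frac14\min(M,\sqrt q\,L)\ge M_*/8$. All gradients vanish at $x^\circ$ and are therefore bounded by $M_*R$ on $X$. Assumptions 1 and 2 now hold, and the error is at least $M_*R^2/(2048qT^2)$. This proves statement 1.

*(b) Cubic links.* Let $\omega_0(t)=|t|^3$, $\omega=|v|^3$ and $\alpha=\alpha'=0$. Then $f(x^\circ)=0$, and Lemma 14 applies with $e=2$. By (18) and Hölder's inequality, the error is at least
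$$\frac{a^3}{64q^{3/2}T^2}=\frac{R^3}{4096\,q^{3/2}T^{7/2}} .$$

*(c) Hidden links.* Let $q\ge q_0$. Take $\omega$ from Lemma 15, $\omega_0(t)=|t|^3$, $\alpha=1$ and $\alpha'=(C_0-1)/q$. Again Lemma 14 applies with $e=2$. For the moment, choose $R$ such that $a=256C_0T^2$. By (18) the output satisfies
$$f\ge\min\Big(\frac{a^3}{8T^2},\frac{a^2}{32qT}\Big)=\frac{a^2}{32qT},\qquad\text{while}\qquad f(x^\circ)\le\frac{4C_0Ta}q=\frac{a^2}{64qT}.$$
So the error is at least $a^2/(64qT)=c'R^3/(qT^{9/2})$, with an absolute constant $c'>0$.

In (b) and (c) the summands of each piece depend on mutually orthogonal groups of coordinates. Hence the Hessians are $H_0$-Lipschitz for an absolute constant $H_0$. After enlarging $H_0$, the gradients are bounded by $H_0R^2$ on $X$. For the cubic pieces this holds because their first two derivatives vanish at $x^\circ$. For the other pieces it holds because $\nabla f_i(0)=0$, the Hessians are bounded, and $R\ge1$.

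The substitution $f\mapsto(H/H_0)\rho^3f(\cdot/\rho)$ now produces any prescribed $H$ and $R$, with gradients bounded by $HR^2$. Up to absolute constants, the two errors become $HR^3/(q^{3/2}T^{7/2})$ and $HR^3/(qT^{9/2})$. The corresponding values of $qT$ are of order $m^{4/7}Z^{2/7}$ and $m^{7/9}Z^{2/9}$. For $q<q_0$ the second of these is $O(m+m^{4/7}Z^{2/7})$. This proves statement 2. ∎

**Corollary 17.** *Let $m\ge3$, and let $\Gamma$ be as in Theorem 16. Up to powers of $\Lambda$, the following holds.*

1. *If $H=0$, the complexity equals*
$$m+\sqrt{m\min(M,\sqrt m\,L)\,R^2/\varepsilon}.$$
*If $L>0$, the same is true for every $H$ and all sufficiently small $\varepsilon$.*
2. *For exact Hessians ($L=0$, $M=\infty$), no bound $m+m^\beta Z^{\beta'}$ that is valid for all $m$ and $Z$ can have $\beta'<2/7$, or $\beta'=2/7$ and $\beta<5/7$.*

*Proof.* Statement 1 combines Theorems 13 and 16. If $L>0$, the term containing $H$ is of lower order as $\varepsilon\to0$.

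For statement 2 we take the smallest $\Gamma$ allowed in Theorem 16, so that $\Lambda=O(\log(m+Z))$. The lower bound $m^{4/7}Z^{2/7}$ excludes $\beta'<2/7$. If $\beta'=2/7$ and $\beta<5/7$, let $Z=m^{7(1-\beta)/2}$. The proposed upper bound is then $\tilde O(m)$, while Theorem 16 requires $c\,m^{7/9}Z^{2/9}=c\,m^{1+(5-7\beta)/9}$ calls. ∎

**Remark 18.** A gradient oracle has $L=M$. Statement 1 therefore shows that substitutes with error $L\ge M/\sqrt m$ are, in the worst case, no better than having no substitutes. Below this threshold they reduce the leading term by the factor $(\sqrt m\,L/M)^{1/2}$. Exact Hessians reduce the exponent of $1/\varepsilon$ from $1/2$ to $2/7$. Gradients alone cannot achieve this, since the instances in (a) have constant Hessians.

**Remark 19.** Theorem 13 is consistent with the lower bounds for oracles that evaluate one piece chosen by the method [9, 24]. Such an oracle reveals nothing about the other pieces, whereas a bundle oracle returns a largest one.

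## 5 Conclusion

For maxima of $m$ smooth convex functions, the cost of a bundle method need not be $m$ times that of a smooth method. A strictly feasible method with convex QCQP subproblems pays the factor $m^{1/2}$ with gradients, $m^{3/4}$ with Hessian substitutes, and $m^{5/7}$ with exact Hessians, in addition to $\tilde O(m)$ calls. None of these exponents can be lowered for deterministic methods. Substitutes start to pay off at relative accuracy $m^{-1/2}$.

The results have limits. They require convex pieces and known bounds on the problem constants. They count oracle calls and not the work spent in the QCQPs, for which standard convex programming methods are available [5, 6]. We did not optimize the absolute constants or the logarithmic factors. For exact Hessians, the precise complexity as a function of both $m$ and $HR^3/\varepsilon$ remains open between the bounds of Theorems 13 and 16.

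## References

1. A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher, M. Takáč. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. ICLR, 2024.
2. Z. Allen-Zhu. Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
3. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program. 178, 2019.
4. D. S. Atkinson, P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. Math. Program. 69, 1995.
5. A. Ben-Tal, A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.
6. S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
7. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.
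8. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
9. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT, 2021.
10. L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.
11. N. Doikov, Yu. Nesterov. High-order optimization methods for fully composite problems. SIAM J. Optim. 32, 2022.
12. H. Fendl, H. Schichl. A feasible second order bundle algorithm for nonsmooth, nonconvex optimization problems with inequality constraints: I. Derivation and convergence. arXiv:1506.07937, 2015.
13. B. Gebken, M. Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.
14. O. Güler. New proximal point algorithms for convex minimization. SIAM J. Optim. 2, 1992.
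15. C. Lemaréchal, A. Nemirovskii, Yu. Nesterov. New variants of bundle methods. Math. Program. 69, 1995.
16. A. S. Lewis, C. J. S. Wylie. A simple Newton method for local nonsmooth optimization. arXiv:1907.11742, 2019.
17. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
18. Z. Lin, Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.
19. L. Lukšan, J. Vlček. A bundle-Newton method for nonsmooth unconstrained minimization. Math. Program. 83, 1998.
20. R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, 2013.
21. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
22. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
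23. P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program. 73, 1996.
24. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
25. Z. Zhang, S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint, 2025.
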